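# Greedy Exchange Averaging: The Exact Regret of Combining L Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how closely a combination of at most $L$ out of $M$ given models can match the best single model in Gaussian least squares regression. Greedy model averaging is known to reach the optimal rate $O(\ln M/n)$ for every $L\ge2$, but the known bounds do not determine the cost of sparsity. We present a greedy exchange procedure whose regret, with probability $1-\delta$, is at most
$$\frac{2L}{L-1}\cdot\frac{\sigma^2}{n}\min_{0<\rho\le L}(1+\rho)\Big(\ln M+\frac1\rho\ln\frac1\delta\Big).$$
We prove that no combination of $L$ models can improve this bound to first order, at any confidence level. In particular, the optimal coefficient of $\sigma^2\ln M/n$ is $2L/(L-1)$, and the minimax regret changes form at $\delta=M^{-L^2}$.

## 1 Introduction

This paper concerns the combination of several trained models on validation data. Every model kept in the combination has to be stored and evaluated, so it is useful to know how much accuracy is lost when only a few are kept.

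We work with least squares regression in fixed design. The models are distinct vectors $f_1,\dots,f_M\in\mathbb R^n$, and we observe
$$y=g+\xi,\qquad \xi\sim N(0,\sigma^2I_{n\times n}).$$
The mean $g$ is arbitrary, so all the models may be mis-specified. With $\|\cdot\|$ the Euclidean norm, the regret of an estimator is
$$R(\hat f)=\frac1n\|\hat f-g\|^2-\frac1n\min_k\|f_k-g\|^2 .$$
An estimator is *$L$-sparse* if $\hat f=\sum_j\hat w_jf_j$ with at most $L$ nonzero weights. We also fix a prior $q_j>0$ with $\sum_jq_j=1$.

Model selection, which is the case $L=1$, cannot achieve regret $O(\ln M/n)$. Exponential weighting has expected regret at most $4\sigma^2\ln M/n$ [8], but it is dense, and it is suboptimal in deviation [1, 4]. Audibert's STAR algorithm [1] showed that two models suffice for the optimal deviation rate. Dai and Zhang [5] introduced greedy model averaging (GMA), which allows priors and improves as models are added. The coefficient of $\sigma^2\ln M/n$ in their bound is $30$ for two models and tends to $8$ as $L\to\infty$.

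Dai, Rigollet and Zhang [4], building on [12], obtained the deviation bound $4\sigma^2\ln(M/\delta)/n$ for $Q$-aggregation, which has no sparsity constraint. For its $L$-step greedy version their constant is $4/(1-2/\sqrt{L+3})$. To our knowledge these are the best published worst case constants. The later localized bounds of [11] adapt to easy instances, with larger worst case constants.

We determine the optimal bound for every $L\ge2$ and every confidence level. At fixed confidence, two models give the constant $4$ that was known for unrestricted $Q$-aggregation, and three models give $3$. The upper bound is non-asymptotic, holds for any prior, and is achieved with equal weights. The lower bound allows arbitrary real weights and randomization.

## 2 Greedy Exchange Averaging

The procedure, given in Algorithm 1, maintains a list $S=(j_1,\dots,j_L)$ of models, with repetitions allowed, and exchanges one entry at a time. It has a parameter $\rho\in(0,L]$ and a tolerance $\epsilon\in[0,1)$. Put
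$$\bar\rho=\max(\rho,1),\qquad \kappa=(1-\epsilon)\Big(1-\frac1L\Big),\qquad A=\frac{\kappa\bar\rho}{1+\bar\rho}.$$
For penalties $p_1,\dots,p_M$ specified below, define
$$f_S=\frac1L\sum_{i}f_{j_i},\qquad V(S)=\frac1L\sum_i\|f_{j_i}-f_S\|^2,\qquad p_S=\frac1L\sum_ip_{j_i},$$
$$Q(S)=\|f_S-y\|^2+\frac{V(S)}{1+\bar\rho}+p_S,\qquad T(S,f)=\|f_S-f\|^2+\frac{L-\bar\rho}{\bar\rho(L-1)}V(S).$$
Let $S^{i\to k}$ be the list $S$ with its $i$-th entry replaced by $k$. The procedure stops when
$$\|f_S-y\|^2+p_S+A\,T(S,f_k)\le\|f_k-y\|^2+p_k\qquad\text{for all }k. \tag{1}$$

> **Algorithm 1: Greedy Exchange Averaging (GEA)**
>
> 1. Let $k_0=\operatorname{argmin}_j[\|f_j-y\|^2+p_j]$ and $S=(k_0,\dots,k_0)$.
> 2. While (1) fails, replace $S$ by the list $S^{i\to k}$ that minimizes $Q$ over all $i$ and $k$.
> 3. Output $\hat f=f_S$.
>
> Ties are broken in index order.

Each exchange costs $O(LMn)$ operations. Proposition 1 shows that the algorithm always stops. For $\epsilon>0$ it needs $O(L/\epsilon)$ exchanges, up to a logarithmic factor.

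The penalties are $p_j=2\sigma^2\psi_j/A$, where $\psi$ is chosen as follows.

* If $\rho\ge1$, then $\psi_j=\rho\ln(1/q_j)$. Under the flat prior these penalties cancel, and $\sigma$ need not be known.
* If $\rho<1$, let $x_j=Af_j/\sigma$, $s=2\rho/(1+\rho)$ and $\zeta\sim N(0,I)$. Then $\psi$ is a minimizer over $\mathbb R^M$ of the convex function $\max_kF_k$, where
$$\begin{aligned}F_k(\psi)&=\ln\mathbb E\,e^{sZ_k(\psi)}-\rho\ln(1/q_k),\\ Z_k(\psi)&=\max_j\Big[\zeta^\top(x_j-x_k)-\tfrac12\|x_j-x_k\|^2-\psi_j+\psi_k\Big].\end{aligned} \tag{2}$$
This program does not involve $y$. It does involve Gaussian integrals, and we make no claim about its running time.

The criterion $Q$ is that of $Q$-aggregation [12, 4], restricted to lists, with a new penalty when $\rho<1$. Condition (1) is an analogue of the geometric inequalities for the STAR estimator [9] and the midpoint estimator [7]. We reach it by averaging over exchanges, a standard device in the analysis of local search (see, e.g., [3]).

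Our main result is the following.

**Theorem 1.** *Let $L\ge2$, $0<\rho\le L$ and $0\le\epsilon<1$. For every $g$, every $k$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$\frac1n\|\hat f-g\|^2\le\frac1n\|f_k-g\|^2+\frac{2\sigma^2(1+\rho)}{\kappa n}\Big[\ln\frac1{q_k}+\frac1\rho\ln\frac1\delta\Big].$$
*The same bound without the term in $\delta$ holds in expectation.*

Now take the flat prior and $\epsilon=0$, and write $m=\ln M$ and $t=\ln(1/\delta)$. The best parameter is $\rho=\min(\sqrt{t/m},L)$. It gives, with probability at least $1-\delta$,
$$R(\hat f)\le\frac{2L}{L-1}\frac{\sigma^2}{n}\Psi_L(m,t),\qquad 
\Psi_L(m,t)=\begin{cases}(\sqrt m+\sqrt t)^2,&t\le L^2m,\\ (L+1)(m+t/L),&t>L^2m.\end{cases} \tag{3}$$

The next theorem shows that both the factor $2L/(L-1)$ and the function $\Psi_L$ are exact. Let $R^*_L(n,M,\delta)$ be the infimum of the numbers $r$ such that, for every family of $M$ models in $\mathbb R^n$, some $L$-sparse estimator satisfies $\sup_gP(R(\hat f)>r)\le\delta$. The estimator may be randomized, may use arbitrary real weights, and may depend on $\sigma$ and $\delta$.

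**Theorem 2.** *Let $M\to\infty$ with $L\ge2$, $\ln L=o(\ln M)$ and $L^2\ln M=o(n)$. Then, uniformly over $0<\delta\le1/2$,*
$$R_L^*(n,M,\delta)=(1+o(1))\,\frac{2L}{L-1}\frac{\sigma^2}{n}\,\Psi_L\Big(\ln M,\ln\frac1\delta\Big).$$
*The corresponding minimax expected regret is $(1+o(1))\frac{2L}{L-1}\frac{\sigma^2\ln M}{n}$.*

For fixed $L$ the conditions reduce to $M\to\infty$ and $\ln M=o(n)$. The function $\Psi_L$ is familiar from coding theory. To first order, $2\sigma^2\Psi_L$ is the energy needed to send one of $M$ messages over an infinite-bandwidth Gaussian channel so that a list of $L$ guesses fails with probability $\delta$. In that setting $\rho$ is Gallager's parameter [6, 13]. Our lower bound is a reduction to this list decoding problem. Theorem 1 shows that no configuration of models, and no mis-specification, is harder.

Like GMA, the procedure also competes with the convex hull of the models.

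**Theorem 3.** *Let $L\ge2$, $1\le\rho\le L$ and $\epsilon=0$. Fix $w_k\ge0$ with $\sum_kw_k=1$, and let $\bar f=\sum_kw_kf_k$. With probability at least $1-\delta$,*
$$\|\hat f-g\|^2\le\|\bar f-g\|^2+\frac{1+\rho/L}{1+\rho}\sum_kw_k\|f_k-\bar f\|^2+\frac{2L\sigma^2(1+\rho)}{L-1}\Big[\sum_kw_k\ln\frac1{q_k}+\frac1\rho\ln\frac1\delta\Big].$$

When $\rho$ is an integer, Theorems 1 and 3 require only the sub-Gaussian condition $\mathbb Ee^{u^\top\xi}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

## 3 Illustration of Theorem 1 and Theorem 2

Table 1 compares the guarantees under the flat prior. Its entries are computed from the bounds, with $\epsilon=0$ for GEA and the default $\nu=1/2$ for the earlier methods.

**Table 1:** Coefficient of $\sigma^2\ln M/n$, for fixed $\delta$ and $M\to\infty$.

| | $L=2$ | $L=5$ | $L=20$ | $L\to\infty$ |
|---|---|---|---|---|
| GMA [5] | 30 | 19.0 | 11.4 | 8 |
| Greedy $Q$-aggregation [4] | 37.9 | 13.7 | 6.9 | 4 |
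| GEA with $\rho=1$ | 8 | 5 | 4.2 | 4 |
| GEA with $\rho=\sqrt{t/m}$, and lower bound | **4** | **2.5** | **2.1** | **2** |

With $\rho=1$ and the flat prior, GEA uses neither $\sigma$ nor $\delta$. Its bound is then within a factor $2$ of (3) at all confidence levels simultaneously.

For two models, Theorem 1 of [5] bounds $nR/\sigma^2$ by $30\ln M+20\ln(2/\delta)$ with probability $1-\delta$. The exact first order value is
$$4\big(\sqrt{\ln M}+\sqrt{\ln(1/\delta)}\big)^2\quad\text{if }\delta\ge M^{-4},\qquad 12\ln M+6\ln(1/\delta)\quad\text{if }\delta<M^{-4}.$$

## 4 Conclusion

We have determined the minimax regret of $L$-sparse model combination to first order, and shown that a greedy exchange procedure with equal weights attains it. The coefficient of $\sigma^2\ln M/n$ is $2L/(L-1)$ at moderate confidence, and the coefficient of $\sigma^2\ln(1/\delta)/n$ is $2(L+1)/(L-1)$ at very high confidence. The optimal $\rho$ depends on $\delta$. We do not know whether a single $L$-sparse estimator attains (3) for all $\delta$ at once.

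## A Proofs

Let $\gamma=N(0,I_{n\times n})$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. For a random vector $U$ and a finitely valued random variable $N$, put
$$D(U\mid N)=\sum_kP(N=k)\,\mathrm{KL}\big(\mathrm{law}(U\mid N=k)\,\|\,\gamma\big),$$
and let $D(U)=\mathrm{KL}(\mathrm{law}(U)\|\gamma)$. Finiteness of either quantity implies $\mathbb E\|U\|^2<\infty$. We use three standard facts.

**(F1)** For any vector $a(N)$, the chain rule and the form of the Gaussian density give
$$D(U-a(N)\mid N)=D(U)+I(U;N)-\mathbb E\,U^\top a(N)+\tfrac12\mathbb E\|a(N)\|^2 .$$

**(F2)** Talagrand's inequality [14] states that $W_2(P,\gamma)^2\le2\,\mathrm{KL}(P\|\gamma)$, where $W_2$ is the quadratic Wasserstein distance. Following Marton [10], we combine it with the triangle inequality. If $N$ and $N'$ have the same law, then $(U,N)$ and $(U',N')$ can be realized on one space with $N=N'$ and
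$$(\mathbb E\|U-U'\|^2)^{1/2}\le\sqrt{2D(U\mid N)}+\sqrt{2D(U'\mid N')}.$$
To see this, couple the conditional laws optimally and apply Minkowski's inequality.

**(F3)** Fix a law for $U$ with finite second moment, a law for $N$, and vectors $x_k$. The set of couplings is weakly compact. On it, $\mathbb E\,U^\top x_N$ is continuous and $I(U;N)$ is lower semicontinuous.

We first prove four propositions. The first one is deterministic.

**Proposition 1.** *Algorithm 1 stops after finitely many exchanges. If $\epsilon>0$, their number is at most $1+\frac{2L}\epsilon\ln\frac{Ld_{\max}^2}{\epsilon d_{\min}^2}$, where $d_{\max}$ and $d_{\min}$ are the largest and smallest distances between two different models.*

*Proof.* Let $\nu=1/(1+\bar\rho)$ and $A_0=(1-\nu)(1-1/L)$, so that $A=(1-\epsilon)A_0$. We have
$$Q(S)=(1-\nu)\|f_S-y\|^2+\frac\nu L\sum_i\|f_{j_i}-y\|^2+p_S .$$
The exchange $i\to k$ adds $(f_k-f_{j_i})/L$ to $f_S$. Hence
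$$\begin{aligned}\sum_i[Q(S^{i\to k})-Q(S)]
&=(1-\nu)\Big[2(f_S-y)^\top(f_k-f_S)+\frac{\|f_k-f_S\|^2+V(S)}L\Big]\\
&\quad+\nu\big[\|f_k-y\|^2-\|f_S-y\|^2-V(S)\big]+p_k-p_S\\
&=\|f_k-y\|^2+p_k-\|f_S-y\|^2-p_S-A_0T(S,f_k).\end{aligned}$$
The last line uses $\nu-(1-\nu)/L=A_0(L-\bar\rho)/(\bar\rho(L-1))$. If (1) fails at $k$, this sum is less than $-\epsilon A_0T(S,f_k)$. The best exchange therefore lowers $Q$ by more than $\epsilon A_0T(S,f_k)/L\ge0$. There are finitely many lists, so the algorithm stops.

Let $Q_0=\min_j[\|f_j-y\|^2+p_j]$ be the initial value of $Q$, and let $\Delta=Q_0-Q(S)$. The first exchange gives $\Delta\ge\epsilon A_0d_{\min}^2/L$. Failure of (1) at $k$ implies $A_0T(S,f_k)>\Delta$, so each later exchange multiplies $\Delta$ by at least $1+\epsilon/L$. On the other hand, $\Delta\le(1-\nu)V(S)\le A_0d_{\max}^2$. The bound follows from $\ln(1+\epsilon/L)\ge\epsilon/(2L)$. ∎

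The next inequality is the source of the sharp constants. Its proof uses couplings that are optimal under a mutual information constraint, a notion studied in [2].

**Proposition 2.** *Let $x_1,\dots,x_M\in\mathbb R^n$. Let $(\zeta,K,J)$ be jointly distributed, where the indices $K$ and $J$ have the same law $\mu$ and $D(\zeta\mid K)<\infty$. For $0<\theta\le1$,*
$$Z:=\mathbb E\Big[\zeta^\top(x_J-x_K)-\tfrac12\|x_J-x_K\|^2\Big]\le\frac{1+\theta}2\Big[H(\mu)+\frac{D(\zeta\mid K)}\theta\Big].$$

*Proof.* By continuity we may assume $\theta<1$. Then $s=2\theta/(1+\theta)<1$.

*Step 1: reduction.* Let $Y=x_K+\zeta$, with law $P$. For a coupling $(Y,N)$ of $P$ and $\mu$, write
$$C_N=\mathbb E\,Y^\top x_N,\qquad I_N=I(Y;N),\qquad D_N=D(Y-x_N\mid N).$$
By (F1), $D_N=c_0+I_N-C_N$, where the finite constant $c_0$ does not depend on the coupling. Since $J$ and $K$ have the same law,
$$Z=\tfrac12\mathbb E\|Y-x_K\|^2-\tfrac12\mathbb E\|Y-x_J\|^2=C_J-C_K .$$
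The claim is $sZ-D_K\le\theta H(\mu)$, and
$$sZ-D_K=sC_J+[(1-s)C_K-I_K]-c_0 .$$
This expression involves only the two separate couplings $(Y,J)$ and $(Y,K)$. By (F3) we may replace $(Y,K)$ by a coupling that maximizes the bracket, and redefine $\zeta=Y-x_K$ and $Z=C_J-C_K$. Since $s<1$, every coupling $(Y,N)$ of $P$ and $\mu$ then satisfies
$$I_N\le I_K\quad\Longrightarrow\quad C_N\le C_K. \tag{4}$$

Define nonnegative numbers by
$$u^2=2H(\mu),\qquad v^2=2D_K,\qquad w^2=2D_J,\qquad z^2=2I_K .$$
Let $c(Y)=\mathbb E[x_K\mid Y]$ and $d^2=\mathbb E\|x_K-c(Y)\|^2$. In the next two steps, $K'$ is drawn from the conditional law of $K$ given $Y$, independently of all other variables given $Y$. Thus $(Y,K')$ has the law of $(Y,K)$.

*Step 2: $d\le v+z$.* By (F3), choose a coupling $(G,K)$ of $\gamma$ and $\mu$ that maximizes $\mathbb E\,G^\top x_K$ subject to $I(G;K)\le I_K$. Then $D(G\mid K)=I(G;K)\le z^2/2$. By (F2) we can realize this coupling together with $(\zeta,K)$ so that $\mathbb E\|\zeta-G\|^2\le(v+z)^2$.

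Data processing gives $I(G;K')\le I(Y;K')=I_K$. Maximality therefore yields
$$\mathbb E\,G^\top(c(Y)-x_K)=\mathbb E\,G^\top(x_{K'}-x_K)\le0 .$$
Since $c(Y)-x_K$ is orthogonal in $L^2$ to functions of $Y$,
$$d^2=\mathbb E\,\zeta^\top(c(Y)-x_K)\le\mathbb E(\zeta-G)^\top(c(Y)-x_K)\le(v+z)d .$$

*Step 3: $Z\le(v+w)d$.* Apply (F2) to $(Y-x_K,K)$ and $(Y-x_J,J)$. This gives a vector $Y'$ such that $(Y',K)$ has the law of $(Y,J)$ and $\mathbb E\|Y'-Y\|^2\le(v+w)^2$.

The pair $(Y',K')$ is a coupling of $P$ and $\mu$, and $I(Y';K')\le I_K$ by data processing. So (4) gives $\mathbb E(Y'-Y)^\top c(Y)\le0$. Consequently
$$Z=\mathbb E(Y'-Y)^\top x_K\le\mathbb E(Y'-Y)^\top(x_K-c(Y))\le(v+w)d .$$

*Step 4: conclusion.* Let $h=(w+z)/2$. Steps 2 and 3 give $Z\le(v+w)(v+z)\le(v+h)^2$. Also, since $I_J\le H(\mu)$,
$$Z=D_K-D_J+I_J-I_K\le\frac{u^2+v^2-w^2-z^2}2\le\frac{u^2+v^2}2-h^2 .$$
Average these two bounds with weights $(1-\theta)/2$ and $(1+\theta)/2$:
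$$Z\le\frac{1+\theta}4(u^2+v^2)+\frac{1-\theta}2v^2+(1-\theta)vh-\theta h^2 .$$
The last two terms sum to at most $(1-\theta)^2v^2/(4\theta)$. Collecting terms gives $Z\le\frac{1+\theta}4(u^2+v^2/\theta)$, as claimed. ∎

We use Proposition 2 twice. The first application extends the union bound over $\rho$-tuples of models to non-integer $\rho$. For vectors $x_1,\dots,x_M$, let $x_S$ and $T_x$ be defined like $f_S$ and $T$, with $x_j$ in place of $f_j$.

**Proposition 3.** *Let $1\le\rho\le L$ and $\zeta\sim\gamma$. For all $x,x_1,\dots,x_M\in\mathbb R^n$,*
$$\mathbb E\exp\max_S\Big[\zeta^\top(x_S-x)-\tfrac12T_x(S,x)-\frac\rho L\sum_i\ln\frac1{q_{j_i}}\Big]\le1 .$$

*Proof.* By translation, assume $x=0$. Expanding the squares gives
$$T_x(S,0)=\frac1\rho\cdot\frac1L\sum_i\|x_{j_i}\|^2+\Big(1-\frac1\rho\Big)\frac1{L(L-1)}\sum_{i\ne i'}x_{j_i}^\top x_{j_{i'}}. \tag{5}$$
Denote the maximum by $B(\zeta)$, and let $U$ have density proportional to $e^B$ with respect to $\gamma$. Then $\ln\mathbb Ee^{B(\zeta)}=\mathbb EB(U)-D(U)$, and all terms are finite.

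Let $(J_1,\dots,J_L)$ be a uniformly random permutation of a maximizing list at $U$. These indices are exchangeable given $U$. Put
$$b=\mathbb E\,U^\top x_{J_1},\qquad \beta=\mathbb E\,x_{J_1}^\top x_{J_2},\qquad \omega=\mathbb E\|x_{J_1}\|^2-\beta,\qquad H=H(J_1).$$
By (5) and $H\le\mathbb E\ln(1/q_{J_1})$, it suffices to prove
$$b-\tfrac12(\beta+\omega/\rho)\le D(U)+\rho H. \tag{6}$$

Write $\rho=r+\theta$, with $r$ an integer and $0\le\theta<1$, and let
$$W=\frac1\rho\big(x_{J_1}+\dots+x_{J_{r-1}}+(1+\theta)x_{J_r}\big).$$
The coefficients of $W$ sum to one, and their squares sum to $1/\rho+\theta(1+\theta)/\rho^2$. Let $D'=D(U-W\mid J_1,\dots,J_r)$. By (F1) and $I(U;J_1,\dots,J_r)\le rH$,
$$D'\le D(U)+rH-b+\frac12\Big(\beta+\frac\omega\rho\Big)+\frac{\theta(1+\theta)\omega}{2\rho^2}. \tag{7}$$
If $\theta=0$, then (6) follows from $D'\ge0$.

If $\theta>0$, then $r+1\le L$. Given $J_1,\dots,J_{r-1}$, the indices $K=J_r$ and $J=J_{r+1}$ have the same law. Apply Proposition 2 conditionally, with $U-W$ in place of $\zeta$ and with the vectors $\tau x_j$, where $\tau=(1+\theta)/(2\rho)$. Then average over the conditioning. By exchangeability,
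$$\mathbb E(U-W)^\top(x_J-x_K)=\frac{(1+\theta)\omega}\rho,\qquad \tfrac12\mathbb E\|x_J-x_K\|^2=\omega .$$
Since conditioning reduces entropy, we obtain
$$\frac{(1+\theta)^2\omega}{4\rho^2}\le\frac{1+\theta}2\Big(H+\frac{D'}\theta\Big),\qquad\text{that is,}\qquad D'\ge\frac{\theta(1+\theta)\omega}{2\rho^2}-\theta H .$$
Together with (7), this proves (6). ∎

For integer $\rho$ there is also a direct argument. By (5), the bracket for $S$ is the average, over all sets $E$ of $\rho$ positions, of
$$\zeta^\top x_E-\tfrac12\|x_E\|^2+\sum_{i\in E}\ln q_{j_i},\qquad\text{where } x_E=\frac1\rho\sum_{i\in E}x_{j_i}.$$
So $e^{B(\zeta)}$ is at most the sum of the exponentials of these expressions over all $\rho$-tuples of models. That sum has mean at most one whenever $\mathbb Ee^{u^\top\zeta}\le e^{\|u\|^2/2}$ for all $u$. This gives the sub-Gaussian extension stated in Section 2.

The second application of Proposition 2 justifies the penalty for $\rho<1$.

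**Proposition 4.** *For $0<\rho<1$, the function $\max_kF_k$ in (2) attains its minimum, and the minimum is at most $0$.*

*Proof.* Each $F_k$ is finite, convex, and unchanged when a constant is added to all coordinates of $\psi$. By Jensen's inequality, $F_k(\psi)\ge s(\psi_k-\psi_j)-C$ for all $j,k$, with $C$ independent of $\psi$. Hence a minimizer $\psi$ exists.

The $x_j$ are distinct, so the maximizing index $j_k(\zeta)$ in $Z_k$ is almost surely unique. Let $P_k$ have density proportional to $e^{sZ_k}$ with respect to $\gamma$. By dominated convergence, $F_k$ is differentiable and
$$\partial_jF_k=s\big[\mathbf 1\{j=k\}-P_k(j_k(\zeta)=j)\big].$$
At the minimizer, there is a probability vector $\mu$, supported on the indices attaining $\max_kF_k$, such that $\sum_k\mu_k\nabla F_k=0$.

Draw $K\sim\mu$, then $\zeta\sim P_K$, and set $J=j_K(\zeta)$. The gradient condition says exactly that $J\sim\mu$. In particular $\mathbb E\psi_J=\mathbb E\psi_K$. Using $\ln\mathbb E_\gamma e^{sZ_k}=s\,\mathbb E_{P_k}Z_k-\mathrm{KL}(P_k\|\gamma)$, we get
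$$\max_kF_k=\sum_k\mu_kF_k=s\,\mathbb E\Big[\zeta^\top(x_J-x_K)-\tfrac12\|x_J-x_K\|^2\Big]-D(\zeta\mid K)-\rho\sum_k\mu_k\ln\frac1{q_k}.$$
By Proposition 2 with $\theta=\rho$, this is at most $\rho H(\mu)-\rho\sum_k\mu_k\ln(1/q_k)\le0$. ∎

### A.1 Proof of Theorem 1

By Proposition 1 the algorithm stops at a list $S$ satisfying (1). Substituting $y=g+\xi$ gives
$$\|\hat f-g\|^2-\|f_k-g\|^2\le2\xi^\top(f_S-f_k)-A\,T(S,f_k)-p_S+p_k. \tag{8}$$
Denote the left side by $X_k$. With $\zeta=\xi/\sigma$ and $x_j=Af_j/\sigma$, inequality (8) reads
$$\frac{A}{2\sigma^2}X_k\le\zeta^\top(x_S-x_k)-\tfrac12T_x(S,x_k)-\frac1L\sum_i\psi_{j_i}+\psi_k. \tag{9}$$
We claim that
$$\mathbb E\exp\Big(\frac{\kappa\rho}{2\sigma^2(1+\rho)}X_k\Big)\le q_k^{-\rho}. \tag{10}$$

If $\rho\ge1$, then $A=\kappa\rho/(1+\rho)$, and (10) follows from (9) and Proposition 3 with $x=x_k$.

If $\rho<1$, then $A=\kappa/2$ and $T_x(S,x_k)=L^{-1}\sum_i\|x_{j_i}-x_k\|^2$. The right side of (9) is then an average of terms from the maximum in (2), so it is at most $Z_k(\psi)$. Proposition 4 gives $\mathbb Ee^{sZ_k(\psi)}\le q_k^{-\rho}$. Since $sA=\kappa\rho/(1+\rho)$, this proves (10).

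Markov's inequality applied to (10) gives the deviation bound, and Jensen's inequality gives the bound in expectation. ∎

### A.2 Proof of Theorem 2

The upper bounds follow from (3) and, in expectation, from Theorem 1 with $\rho\to0$. For the lower bounds, scale so that $\sigma=1$. Let $\Phi$ be the standard normal distribution function.

*Step 1: reduction to list decoding.* Fix a unit vector $e_0$, and let $\eta=\sqrt{6m/(n-1)}$. There are unit vectors $e_1,\dots,e_M$ orthogonal to $e_0$ with $|e_j^\top e_k|\le\eta$ for $j\ne k$. Indeed, by Hoeffding's inequality, normalized random sign vectors in dimension $n-1$ fail this condition with probability at most $1/M$. Put $\tau=L\eta=o(1)$. By Gershgorin's theorem, the Gram matrix of any $L+1$ of these vectors has its eigenvalues in $[1-\tau,1+\tau]$.

For $b>0$ let $a=bL/(L-1)$. Take the models and the candidate means
$$f_j=aMe_0+ae_j,\qquad g_k=aMe_0+be_k .$$
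Suppose that $g=g_k$ and that an $L$-sparse estimator has $\hat w_k=0$. With $W=\sum_j\hat w_j$ we have $\sum_j\hat w_j^2\ge W^2/L$. Therefore
$$\|\hat f-g_k\|^2\ge a^2M^2(1-W)^2+(1-\tau)\Big(\frac{a^2W^2}L+b^2\Big)\ge(1-\tau)(1-M^{-2})\Big(\frac{a^2}L+b^2\Big),$$
where the second inequality follows by minimizing over $W$.

We also have $\|f_k-g_k\|^2=(a-b)^2$, together with
$$\frac{a^2}L+b^2-(a-b)^2=\frac{Lb^2}{L-1},\qquad \frac{a^2}L+b^2\le3b^2 .$$
Thus, when $g=g_k$, and uniformly in $b$,
$$\hat w_k=0\quad\Longrightarrow\quad nR(\hat f)\ge(1-o(1))\frac{L}{L-1}b^2. \tag{11}$$
After the known vector $aMe_0$ is subtracted, the support of $\hat w$ is a list of at most $L$ guesses for $k$, based on an observation from $N(be_k,I)$.

*Step 2: the probability of missing $k$.* This step is the sphere packing and straight line argument of Shannon, Gallager and Berlekamp [13], which we include for completeness. We use the following consequence of the Neyman–Pearson lemma. If a possibly randomized event has probability at least $\Phi(z)$ under $N(x,I)$, then it has probability at least $\Phi(z-\|x'-x\|)$ under $N(x',I)$.

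Let $z_1=\Phi^{-1}(1-L/M)=(1+o(1))\sqrt{2m}$. Under $N(0,I)$, some index is missed with probability at least $1-L/M$. Hence every list rule satisfies
$$\max_kP_k(k\text{ is missed})\ge\Phi(z_1-b), \tag{12}$$
where $P_k$ now denotes probability under the $k$-th mean.

Next consider any $L+1$ indices. Under the Gaussian centered at the centroid of their means, one of them is missed with probability at least $1/(L+1)=\Phi(-z_2)$, where $0\le z_2\le\sqrt{2\ln(L+1)}$. Each of these means lies within $\lambda b$ of the centroid, where $\lambda^2=(1+\tau)L/(L+1)$. So among any $L+1$ indices there is a $k$ with
$$P_k(k\text{ is missed})\ge\Phi(-z_2-\lambda b). \tag{13}$$

To combine the two bounds, write $b^2=b_1^2+b_2^2$ with $b_1,b_2\ge0$. Represent the observation as $(b_1y_1+b_2y_2)/b$, with independent $y_i\sim N(b_ie_k,I)$. For fixed $y_1$, apply (13) to $y_2$. It shows that at most $L$ indices $k$ satisfy
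$$P_k(k\text{ is missed}\mid y_1)<\Phi(-z_2-\lambda b_2).$$
These indices form a list rule based on $y_1$. Applying (12) to that rule gives
$$\max_kP_k(k\text{ is missed})\ge\Phi(z_1-b_1)\,\Phi(-z_2-\lambda b_2). \tag{14}$$

*Step 3: choice of $b$.* Fix $c\in(0,1)$ and let $b^2=2c^2\Psi_L(m,t)$. We show that, for large $M$ and all $t\ge\ln2$, some index is missed with probability greater than $e^{-t}$. Note that $z_1-c\sqrt{2m}\to\infty$.

Suppose $t\le L^2m$. The right side of (12) is $\Phi(z_1-c\sqrt{2m}-c\sqrt{2t})$. There is a $t_0$, depending only on $c$, such that $\Phi(-c\sqrt{2t})>e^{-t}$ for $t\ge t_0$. For $t\le t_0$, the right side of (12) eventually exceeds $1/2\ge e^{-t}$.

Suppose $t>L^2m$. Take
$$b_1=c(L+1)\sqrt{2m},\qquad b_2^2=2c^2\,\frac{L+1}L\,(t-L^2m),$$
so that $b_1^2+b_2^2=b^2$. For large $M$, the right side of (14) is at least
$$\Phi\big(-cL\sqrt{2m}\big)\;\Phi\Big(-z_2-c\sqrt{2(1+\tau)(t-L^2m)}\Big).$$
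We have $-\ln\Phi(-x)\le(x+1)^2/2+1$ for $x\ge0$, and $z_2=o(\sqrt t)$. The product is therefore at least $\exp(-(c^2+o(1))t)>e^{-t}$, uniformly over this range of $t$.

By (11), it follows that $nR_L^*\ge(1-o(1))\,c^2\,\frac{2L}{L-1}\Psi_L(m,t)$. Letting $c\uparrow1$ proves the deviation statement.

For the expected regret, take $b=c\sqrt{2m}$. By (12), some index $k$ is missed with probability $1-o(1)$. Under $g_k$ we always have $nR(\hat f)\ge-(a-b)^2\ge-b^2$. So (11) gives $n\,\mathbb ER(\hat f)\ge(1-o(1))\,c^2\,\frac{2L}{L-1}m$, and we again let $c\uparrow1$. ∎

### A.3 Proof of Theorem 3

Let $V_w=\sum_kw_k\|f_k-\bar f\|^2$. Then
$$\sum_kw_k\|f_k-g\|^2=\|\bar f-g\|^2+V_w,\qquad \sum_kw_kT(S,f_k)=T(S,\bar f)+V_w .$$
Averaging (8) over $k$ with weights $w_k$ gives
$$\|\hat f-g\|^2\le\|\bar f-g\|^2+(1-A)V_w+\sum_kw_kp_k+\Big[2\xi^\top(f_S-\bar f)-A\,T(S,\bar f)-p_S\Big].$$
Apply Proposition 3 with $x_j=Af_j/\sigma$ and $x=A\bar f/\sigma$. By Markov's inequality, the last bracket is at most $(2\sigma^2/A)\ln(1/\delta)$ with probability at least $1-\delta$. It remains to substitute $p_k=(2\sigma^2\rho/A)\ln(1/q_k)$ and $A=(1-1/L)\rho/(1+\rho)$. ∎
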